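# Unbiased Variational Inference for Sequential Data with Hedged Future Likelihood Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient estimates for importance-weighted bounds become noisy on long sequences, especially when the latent variables are discrete. Kim et al. (2020) address this with future likelihoods and prove that their estimator is unbiased for a bound below the IWAE objective. That bound is rebuilt at every parameter value, and the result assumes exact future likelihoods. We remove all three concessions. We construct an estimator that is unbiased for the IWAE objective itself, at every parameter value and for every approximation of the future likelihood, and we bound its variance. With exact future likelihoods and bounded increments, the bound is minimax optimal among unbiased estimators. For mixing models with a fixed total proposal error, it does not depend on the sequence length $T$. In the same regime, all baseline estimators, including VIMCO and its recent refinements, can lose a factor of $T$. Finally, we prove that the original estimators do not in general follow the gradient of any single objective.

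## 1. Introduction

When a sequential model has discrete latent variables, variational inference usually relies on score-function gradients. The standard estimators for the importance-weighted-autoencoder (IWAE) objective (Burda et al., 2016) multiply each score by a function of complete importance weights. The noise of later time steps therefore enters the gradient for every step. Recent estimators have a signal-to-noise ratio that grows with the number of particles $N$ (Liévin et al., 2020; Daudel et al., 2026), but they keep this dependence on the sequence length $T$.

Kim et al. (2020) proposed VIFLE, which replaces the future part of a weight by its conditional mean, the future likelihood. Their Theorem 1 states that, for each parameter $\phi_0$, the mean update is the gradient at $\phi_0$ of an objective lying below IWAE at $\phi_0$. The objective changes with $\phi_0$, the future likelihood is assumed exact, and the variance is not bounded.

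In this paper, we show that future likelihoods can reduce variance without changing the objective. They turn the log weight into a martingale minus a drift, and the drift often fluctuates much less than the martingale. We cancel the effect of the martingale by a construction borrowed from option hedging. The remaining variance is governed by the fluctuations of the drift, and we prove that this dependence cannot be improved.

Section 2 fixes notation and Section 3 defines the estimator. Section 4 states the guarantees and the matching lower bounds. Section 5 discusses earlier work, and Section 6 treats Markov models with an inexact future likelihood. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Importance-weighted variational inference

Fix an observation $x$ and a model $p(x,z)$. Draw $z^{(1)},\dots,z^{(N)}$ independently from $q_\phi(z\mid x)$, and put
$$w^{(i)}=\frac{p(x,z^{(i)})}{q_\phi(z^{(i)}\mid x)},\qquad \bar w_i=\frac{w^{(i)}}{\sum_jw^{(j)}},\qquad \Psi_i=\log\sum_jw^{(j)}-\bar w_i .$$
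The IWAE objective and its gradient are
$$\mathcal L_{\rm IWAE}=\mathbb E\log\frac1N\sum_iw^{(i)},\qquad \nabla_\phi\mathcal L_{\rm IWAE}=\mathbb E\sum_i\Psi_i\nabla_\phi\log q_\phi(z^{(i)}\mid x).$$
Let $H(r)=\log(1+r)-r/(1+r)$. Subtracting $\log\sum_{j\ne i}w^{(j)}$ from $\Psi_i$ gives the unbiased estimator of Liévin et al. (2020):
$$g_{\rm OVIS}=\sum_iH\Big(\frac{w^{(i)}}{\sum_{j\ne i}w^{(j)}}\Big)\nabla_\phi\log q_\phi(z^{(i)}\mid x).\tag{1}$$

We write $|\cdot|$ for the Euclidean norm, $\|X\|_r=(\mathbb E|X|^r)^{1/r}$, and $\operatorname{Var}X=\|X-\mathbb EX\|_2^2$. The letter $c$ denotes a positive absolute constant that may change between occurrences. The symbols $\lesssim$ and $\gtrsim$ hide such constants.

### 2.2. State-space model and future likelihoods

For sequences $x_{1:T}$ and $z_{1:T}$, define
$$w_t=\frac{p(x_t,z_t\mid x_{<t},z_{<t})}{q_\phi(z_t\mid z_{<t},x)},\qquad s_t=\nabla_\phi\log q_\phi(z_t\mid z_{<t},x),\qquad S_t=\sum_{t'\le t}s_{t'} .$$
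Write $w_{a:b}=\prod_{t=a}^bw_t$, so that $w=w_{1:T}$. The future likelihood is $\Gamma_t=\mathbb E[w_{t+1:T}\mid z_{1:t}]$.

A *baseline estimator* has the form
$$\sum_{i,t}(\Psi_i-b_{i,t})\,s_t^{(i)},\tag{2}$$
where $b_{i,t}$ is an integrable function of $z^{(i)}_{<t}$, the other particles and independent auxiliary randomness. This covers VIMCO (Mnih & Rezende, 2016), the estimator (1), the untempered VIMCO estimators of Daudel et al. (2026), and the unbiased variant of VIFLE.

For index sets $\mathcal S_i\ni i$, Kim et al. use $g_{\rm low}+g_{\mathcal S}$, where $g_{\rm low}=-\sum_i\bar w_iS_T^{(i)}$ and
$$g_{\mathcal S}=\sum_{i,t}s_t^{(i)}\log\frac{\sum_{j\in\mathcal S_i}w^{(j)}_{1:t}\Gamma^{(j)}_t+\sum_{j\notin\mathcal S_i}w^{(j)}}{\sum_{j\in\mathcal S_i}w^{(j)}_{1:t-1}\Gamma^{(j)}_{t-1}+\sum_{j\notin\mathcal S_i}w^{(j)}} .\tag{3}$$
VIFLE takes $\mathcal S_i=\{i\}$, and full replacement takes $\mathcal S_i=\{1,\dots,N\}$. At the parameter where it is built, their objective has the value
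$$\mathcal L_{\mathcal S}=\mathcal L_{\rm IWAE}+\sum_i\mathbb E\log\frac{\sum_jw^{(j)}}{|\mathcal S_i|\,p(x)+\sum_{j\notin\mathcal S_i}w^{(j)}} .\tag{4}$$
This follows by telescoping the definition in their Appendix D.

## 3. Variational Inference using Hedged Future Likelihood Estimates

### 3.1. Decomposition of the log weight

Let $\hat\Gamma_t(z_{1:t})>0$ be any approximator with $\hat\Gamma_T=1$, fixed before sampling.

**Definition 1 (Innovation).** *Put $\bar\Gamma_{t-1}=\mathbb E[w_t\hat\Gamma_t\mid z_{<t}]$. The innovation at step $t$ is*
$$\eta_t=w_t\hat\Gamma_t/\bar\Gamma_{t-1}-1 .$$

For discrete $z_t$, the normalizer $\bar\Gamma_{t-1}$ is a sum over the values of that one variable. If $\hat\Gamma=\Gamma$, it equals $\Gamma_{t-1}$. In all cases $\mathbb E[\eta_t\mid z_{<t}]=0$.

Let $\kappa_t=2(\eta_t-\log(1+\eta_t))\ge0$, which is close to $\eta_t^2$ for small innovations, and define
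$$A_t=\sum_{t'\le t}\kappa_{t'},\qquad B_t=\sum_{t'\le t}\eta_{t'},\qquad C_t=\sum_{t'\le t}\eta_{t'}s_{t'} .$$
Telescoping $\prod_t(1+\eta_t)$ gives
$$\log w=B_T-D,\qquad D=\tfrac12A_T-\log\bar\Gamma_0-\sum_{t=1}^{T-1}\log\frac{\bar\Gamma_t}{\hat\Gamma_t}.\tag{5}$$
Here $B$ is a martingale, and we call $D$ the drift. With an exact approximator and independent innovations of size $\epsilon$, the martingale has variance of order $T\epsilon^2$. The drift has variance only $O(T\epsilon^4)$.

Throughout, we assume that the densities are positive on a common support and that differentiation in $\phi$ commutes with integration. We also assume finite fourth moments for $\log w$, $\eta_t$, $\log(1+\eta_t)$ and $s_t$. These conditions hold for positive, differentiable families on finite latent spaces.

### 3.2. Gradient estimator

We build the estimator in three steps. First, we separate the particles. Let
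$$F(y)=e^{-e^y},\qquad G(y)=1-(1+e^y)e^{-e^y}.$$
Substituting $\lambda=e^u$ and using Frullani's integral gives
$$\int_{\mathbb R}G(u+a)F(u+b)\,du=H(e^{a-b}).\tag{6}$$
For pairs $X_j=(X_j^{\rm s},X_j^{\rm v})$ consisting of a scalar and a vector, define the multilinear bracket
$$[X_1,\dots,X_N]=\sum_iX_i^{\rm v}\prod_{j\ne i}X_j^{\rm s}.$$
Give each particle the pair $Y=\big(F(u+\log w),\,G(u+\log w)S_T\big)$. By (6), $g_{\rm OVIS}=\int[Y_1,\dots,Y_N]\,du$.

Second, we hedge each pair. For each particle, draw an independent *pilot* trajectory from $q_\phi$, and mark its statistics with a tilde. For a function $\Phi$ and a standard normal variable $Z$, write
$$\Phi(y,v)=\mathbb E\,\Phi(y+\sqrt vZ),\qquad \Phi_t=\Phi\big(u+B_t-\tilde D,\ (\tilde A_T-A_t)_+\big).$$
Primes denote derivatives in $y$. The quantity $\Phi_t$ is a Gaussian forecast of $\Phi(u+\log w)$, with the drift and the total variance supplied by the pilot. Define the pairs $P=(F_0,\,G_0'\tilde C_T)$ and $M=(M^{\rm s},M^{\rm v})$, where
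$$M^{\rm s}=\sum_tF'_{t-1}\eta_t,\qquad M^{\rm v}=\sum_t\Big(G_{t-1}s_t+\big\{G'_{t-1}S_{t-1}+G''_{t-1}(\tilde C_T-C_{t-1})\big\}\eta_t\Big).\tag{7}$$
Given the pilot, both sums are martingales.

Third, we subtract the hedges one particle at a time:
$$\boxed{\ g_{\rm HFLE}=g_{\rm OVIS}-\sum_{k=1}^N\int_{\mathbb R}[Y_1,\dots,Y_{k-1},M_k,P_{k+1},\dots,P_N]\,du .\ }\tag{8}$$
The name stands for *hedged future likelihood estimates*.

The estimator uses $2N$ trajectories. Its integrals involve only $F$, $G$ and their derivatives, so they need no further model evaluations. The integrand has mean zero at every $u$, so any fixed quadrature rule preserves unbiasedness. Our variance bounds concern the exact integrals.

### 3.3. Relationship with the VIFLE estimator

Let $R=Y-P-M$ be the hedging error. By multilinearity,
$$g_{\rm HFLE}=\int\Big([P_1,\dots,P_N]+\sum_k[Y_1,\dots,Y_{k-1},R_k,P_{k+1},\dots,P_N]\Big)du .\tag{9}$$
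Since $G'(y)=e^{2y}F(y)$, the first term integrates to $\sum_i\mathbb E_Z[\hat w_i^2]\,\tilde C_T^{(i)}$. Here $\hat w$ is the softmax of the Gaussian forecasts $-\tilde D^{(j)}+(\tilde A_T^{(j)})^{1/2}Z_j$, with the $Z_j$ independent.

For one particle, (3) equals $\sum_t\log(1+\eta_t)s_t$, and $C_T$ is its linearization. Thus $g_{\rm HFLE}$ is a reweighted sum of linearized VIFLE updates, plus a correction that removes the bias.

## 4. Theoretical Analysis

For the variance analysis, we assume
$$|\eta_t|\le\epsilon\le\tfrac12,\qquad |s_t|\le1,\tag{10}$$
and put $\delta=T\epsilon^2$. We measure fluctuations by
$$\gamma=\|C_T-\mathbb EC_T\|_4^2,\qquad \nu=\|A_T-\mathbb EA_T\|_4^2+\|D-\mathbb ED\|_4^2 .$$
We also use $\chi=\|\max_t|C_t|\|_8^2$ and $\beta=\log\mathbb Ee^{32|D-\mathbb ED|}$. We always have $\chi\le T\delta$, and $\chi\le\delta$ if the scores of different steps are orthogonal. For an exact approximator, $\beta\le32\delta$ and $\mathrm{KL}(q_\phi\,\|\,p(\cdot\mid x))=\mathbb EA_T/2\le\delta$.

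**Theorem 1.** *Let $N\ge2$, and let the approximator $\hat\Gamma$ and the parameter $\phi$ be arbitrary.*

*(a) The estimator is unbiased: $\mathbb E[g_{\rm HFLE}]=\nabla_\phi\mathcal L_{\rm IWAE}(\phi)$.*

*(b) Under (10),*
$$\operatorname{Var}g_{\rm HFLE}\lesssim\min\Big\{N^4,\ \frac{e^{c(\delta+\beta)}}{N^3}\Big\}\Big(\gamma+(\nu+\epsilon^2\delta)(T+\chi)\Big).$$
*In particular, if $\hat\Gamma=\Gamma$ and $\delta\le1$, then*
$$\operatorname{Var}g_{\rm HFLE}\lesssim\frac{\gamma+T\nu+\delta^2}{N^3}.$$

The theorem needs no Markov property, and parameters may be shared across time. With an exact approximator, the variance vanishes when $q_\phi$ is the posterior. At that point $g_{\rm low}+g_{\mathcal S}$ still has variance $\mathbb E|S_T|^2/N$.

The next theorem shows that no choice of baselines gives the same guarantee.

**Theorem 2.** *Let $z_t\in\{\pm1\}$, $p(x,z)\propto\prod_t(1+\epsilon z_t)$ and $q_\phi(z\mid x)\propto\exp(\sum_t\phi_tz_t)$, and take $\phi=0$. There is an absolute $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $N,T\ge2$, every baseline estimator $g$ satisfies*
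$$\operatorname{Var}g\gtrsim T\delta/N^3 .$$
*With $\hat\Gamma=\Gamma$, we have $\operatorname{Var}g_{\rm HFLE}\lesssim\min\{N^4,e^{c\delta}N^{-3}\}\,\delta^2$.*

For $\delta\le1$, the gain is therefore at least of order $T$, uniformly in $N$. For fixed $N$, it is at least of order $\epsilon^{-2}$ at every sequence length.

We now compare with all unbiased estimators. Consider binary latent variables, and algorithms that explore the tree of prefixes adaptively from its root. *Expanding* a reached prefix $z_{<t}$ reveals $q_\phi(z_t\mid z_{<t},x)$, $s_t$, $w_t$ and $\Gamma_t$ for both children. Our estimator uses at most $2NT$ expansions.

Fix $0<\epsilon\le1/2$ and numbers
$$\delta\le\gamma_0\le T\min\{1,\delta\},\qquad \delta^2/T\le\nu_0\le\delta^2 .$$
Let $\mathcal C$ be the class of triples (model, variational family, parameter value) that satisfy (10), $\gamma\le\gamma_0$, $\nu\le\nu_0$ and $\chi\le T$ when $\hat\Gamma=\Gamma$. Up to constants, the smallest values of $\gamma_0$ and $\nu_0$ are those guaranteed by independent steps. The largest impose no further restriction.

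**Theorem 3.** *Let $N\ge3$, let $T$ exceed an absolute constant, and let $1\le n\le2^{T/5}$. Suppose that, on every member of $\mathcal C$, an estimator $g$ is unbiased for $\nabla_\phi\mathcal L_{\rm IWAE}$ and uses at most $nT$ expansions in expectation.*

*(a) We have*
$$\sup_{\mathcal C}\operatorname{Var}g\ge c'\,\frac{\gamma_0+T\nu_0}{N^2n},$$
*where $c'>0$ is absolute if $\delta\le1$, and otherwise depends only on $N$.*

*(b) If expansions do not reveal $\Gamma_t$, then*
$$\sup_{\mathcal C}\operatorname{Var}g\gtrsim\frac{T\delta}{N^2n\log T}.$$

Take $n=2N$. Since $\epsilon^2\delta\le\nu_0$, Theorems 1 and 3 show that the minimax variance on $\mathcal C$ has order
$$(\gamma_0+T\nu_0)/N^3$$
and that $g_{\rm HFLE}$ attains it. The constants are absolute for $\delta\le1$ and otherwise depend only on $N$. On the smallest class with $\delta\le1$, future likelihoods reduce the minimax variance by a factor of order at least $T/\log T$.

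The last theorem shows that Theorem 1 required a new estimator, and it quantifies the gain in tightness.

**Theorem 4.** *Fix any $N$ and any family $\mathcal S$.*

*(a) There is a two-step binary model in which $\phi\mapsto\mathbb E[g_{\rm low}+g_{\mathcal S}]$ is not a gradient field on any neighborhood of the optimal parameter.*

*(b) In every model, with $\Delta=\log p(x)-\mathcal L_{\rm IWAE}$ and $\bar k=\frac1N\sum_i|\mathcal S_i|\ge1$,*
$$(1+\bar k)\Delta\le\log p(x)-\mathcal L_{\mathcal S}\le(N+1)\Delta .$$

The objective in Theorem 1 therefore has at most half the gap of every objective in Theorem 1 of Kim et al.

## 5. Related Works

The use of future likelihoods in a score-function estimator for IWAE is due to Kim et al. (2020). For unbiased estimation, the closest works are Liévin et al. (2020) and Daudel et al. (2026). They obtain variance of order $N^{-3}$ for a fixed model, and the latter also obtain zero variance at the optimum. Theorem 1 keeps both properties and improves the dependence on $T$.

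Martingale control variates are classical (Henderson & Glynn, 2002). Their policy-gradient forms appear in Pankov (2018), Cheng et al. (2019) and Huang & Jiang (2020), and (7) has the same general structure. Huang and Jiang reach zero variance in deterministic environments, given the exact value function of the objective and its parameter gradient. For IWAE, those functions involve all particles and change with $\phi$. We build a substitute from a single-particle quantity that does not depend on $\phi$, and determine the best variance that this information allows.

Hedging against a budget of quadratic variation goes back to Bick (1995). Discrete pathwise versions appear in Shafer & Vovk (2001) and Abernethy et al. (2013). The particle-by-particle exchange in (8) is Lindeberg's replacement method. The quantity $\kappa_t/2$ is a familiar estimator of KL divergence (Schulman, 2020). Factorizing the logarithm of a sum by Frullani's integral is a known device (Merhav & Sason, 2020). Squared normalized weights, as in Section 3.3, also occur in the reparameterized estimator of Tucker et al. (2019).

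The proof of Theorem 3 adapts ideas from survey sampling (Godambe & Joshi, 1965) and from decision-tree inequalities (O'Donnell & Servedio, 2007; Schramm & Steif, 2010). Nota & Thomas (2020) proved an analogue of Theorem 4(a) for discounted policy gradients.

## 6. Example: Markov Models with an Inexact Approximator

Suppose that $z_{1:T}$ is a Markov chain under $q_\phi$, and that any two rows of each transition kernel are within total variation distance $1-\alpha$, where $\alpha>0$. Suppose that $w_t$ and $s_t$ depend only on $(z_{t-1},z_t)$, and that $\hat\Gamma_t$ depends only on $z_t$.

**Corollary 1.** *Assume (10) and $|\log(\bar\Gamma_t/\hat\Gamma_t)|\le\tau\le\epsilon$ for $1\le t<T$. If $\delta\le1$, then*
$$\operatorname{Var}g_{\rm HFLE}\le c'\,\frac{T\delta}{N^3}\Big(\frac1T+\epsilon^2+\frac{\tau^2}{\epsilon^2}\Big),$$
*where $c'$ depends only on $\alpha$. If $\chi\le T$, the same bound holds for every $\delta$, with $c'$ depending only on $\alpha$ and $N$.*

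The factor $T\delta/N^3$ is the baseline barrier of Theorem 2. The estimator passes it when $\epsilon$, $1/T$ and the relative temporal-difference error $\tau/\epsilon$ are small. For $\tau=0$ and $\delta\le1$, the bound is of order $\delta/N^3$ whatever the value of $T$.

## 7. Conclusion

Future likelihoods give an exactly unbiased estimator of the IWAE gradient, and errors in the approximator affect only its variance. With exact future likelihoods, that variance is minimax optimal on the classes of Theorem 3.

The method needs twice as many trajectories, a one-step normalizer and numerical integration. The variance bounds assume bounded innovations and scores, and we have not tested the estimator experimentally. The sharp dependence on $N$ for large $\delta$ remains open.

## A. Proof of Theorem 1

We use the following inequality of Pinelis (1994). A martingale $(X_t)_{t\le T}$ in a Euclidean space, with $X_0=0$ and increments of norm at most $b$, satisfies
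$$\mathbb P\big(\max_t|X_t|\ge r\big)\le2e^{-r^2/(2Tb^2)}.\tag{11}$$
We also use that $F$, $G$ and $G'$ take values in $[0,1]$. For each fixed $n\ge1$, the functions $F^{(n)}$ and $G^{(n)}$ are polynomials in $e^y$ multiplied by $e^{-e^y}$. They are integrable, and
$$|F^{(n)}(y)|\lesssim e^y,\qquad G(y)+|G^{(n)}(y)|\lesssim e^{2y}.\tag{12}$$

### A.1. Unbiasedness

Given the pilot and $z_{<t}$, both $\eta_t$ and $s_t$ have mean zero. Hence $\mathbb EM_k=0$. The entries of each bracket in (8) are independent, so the bracket has mean zero for each $u$.

It remains to justify exchanging the expectation and the integral. In a term containing $F'_{t-1}$, $G'_{t-1}$ or $G''_{t-1}$ from $M_k$, that factor has bounded $L^1(du)$ norm. The other factors are bounded uniformly in $u$, and the product of these bounds is integrable by our moment assumptions.

A term containing $G_{t-1}s_t$ also contains the scalar entry of another particle, because $N\ge2$. Bound any further scalar entries by one. By (6), the integral of the absolute value is at most $|s_t|$ times a Gaussian average of $H(e^{a-b})\le1+|a-b|$. Here $a$ and $b$ are log weights or their Gaussian forecasts, so this bound is integrable too.

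Fubini's theorem now shows that the correction in (8) has mean zero. This proves (a). ∎

### A.2. Pathwise hedging error

Assume (10). Since $\kappa_t=2\int_0^{\eta_t}\frac{r}{1+r}dr$ and $\eta_t^2-\kappa_t=2\int_0^{\eta_t}\frac{r^2}{1+r}dr$, we have
$$\tfrac23\eta_t^2\le\kappa_t\le2\eta_t^2\le\epsilon,\qquad|\eta_t^2-\kappa_t|\le\epsilon\kappa_t,\qquad A_T\le2\delta .\tag{13}$$
Multiplying all weights by a constant only translates $u$ in (8). We may therefore assume $\mathbb ED=0$. Put
$$r_*=\max_t|B_t|+|D|+|\tilde D|,\qquad J=e^{2r_*+5\delta}.$$

Let $\mu$ be either Lebesgue measure or a unit point mass in the variable $u$, and let $\|\cdot\|_\mu$ be the $L^1(\mu)$ norm. For $\Phi\in\{F,G,G'\}$, $|y|\le r_*$ and $0\le v\le2\delta$, we claim that
$$\|\Phi'(\cdot+y,v)\|_\mu\le L,\qquad\|\Phi^{(n)}(\cdot+y,v)\|_\mu\le\ell(v):=\frac{L}{\sqrt{1+v}}\quad(n=2,3,4).\tag{14}$$
Here $L=L_F$ for $F$, and $L=L_G$ for $G$ and $G'$, with the following values.

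- For Lebesgue measure, $L_F,L_G\lesssim1$. Smoothing contracts the $L^1$ norm, which handles $v\le1$. For $v>1$, use $\Phi^{(n)}(y,v)=v^{-1/2}\mathbb E[Z\Phi^{(n-1)}(y+\sqrt vZ)]$.
- For the point mass at $u=\log\lambda$, $L_F\lesssim\lambda J$ and $L_G\lesssim\lambda^2J$. This follows from (12), $\mathbb Ee^{2\sqrt vZ}\le e^{4\delta}$ and $\sqrt{1+v}\le e^\delta$.

Define
$$\rho=|A_T-\mathbb EA_T|+|\tilde A_T-\mathbb EA_T|+|D|+|\tilde D|+\epsilon\sqrt\delta .$$

**Lemma 1.** *Put $e_t(\Phi)=\Phi_t-\Phi_{t-1}-\Phi'_{t-1}\eta_t$ for $t\le T$, and $e_{T+1}(\Phi)=\Phi(u+\log w)-\Phi_T$. On every path,*
$$\sum_{t=1}^{T+1}\|e_t(\Phi)\|_\mu\lesssim L\rho .$$

*Proof.* Fix $t\le T$. Write $y=u+B_{t-1}-\tilde D$, $v=(\tilde A_T-A_{t-1})_+$ and $v'=(\tilde A_T-A_t)_+$. Let $o_t=\kappa_t-(v-v')\ge0$, so that $\sum_to_t=(A_T-\tilde A_T)_+$. The heat equation $\partial_v\Phi=\frac12\Phi''$ gives
$$\begin{aligned}e_t={}&\Big(\Phi(y+\eta_t,v)-\Phi(y,v)-\eta_t\Phi'(y,v)-\tfrac12\eta_t^2\Phi''(y,v)\Big)\\&+\tfrac12(\eta_t^2-\kappa_t+o_t)\Phi''(y,v)+\tfrac12\int_{v'}^v\big(\Phi''(y,v)-\Phi''(y+\eta_t,r)\big)dr .\end{aligned}$$
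By (13) and (14), the norms of the three terms are at most
$$\tfrac14\epsilon\kappa_t\ell(v),\qquad\tfrac12(\epsilon\kappa_t+o_t)\ell(v),\qquad\tfrac12\big(|\eta_t|+\tfrac12\kappa_t\big)\int_{v'}^v\ell .$$
Since $\ell$ decreases, $\kappa_t\ell(v)\le\int_{v'}^v\ell+Lo_t$. Therefore $\|e_t\|_\mu\le\frac32\epsilon\int_{v'}^v\ell+Lo_t$.

The intervals $(v',v)$ are disjoint and lie in $[0,2\delta]$. Summing gives
$$\sum_{t\le T}\|e_t\|_\mu\le3L\epsilon\sqrt{2\delta}+L(A_T-\tilde A_T)_+ .$$
Finally, (5) and the heat equation give $\|e_{T+1}\|_\mu\le L|D-\tilde D|+\frac12L(\tilde A_T-A_T)_+$. ∎

Let $\bar P=\big(F(u,\mathbb EA_T),\,G'(u,\mathbb EA_T)\,\mathbb EC_T\big)$, which is deterministic. Put
$$U=\max_t|S_t|+\max_t|C_t|+|\tilde C_T|,\qquad \xi=\rho U+|C_T-\mathbb EC_T|+|\tilde C_T-\mathbb EC_T|+\delta .$$

**Lemma 2.** *For $X\in\{R,\,P-\bar P\}$, on every path,*
$$\|X^{\rm s}\|_\mu\lesssim L_F\rho,\qquad\|X^{\rm v}\|_\mu\lesssim L_G\xi .$$

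*Proof.* For $P-\bar P$, apply (14) and the heat equation while moving $(\tilde D,\tilde A_T,\tilde C_T)$ to its mean. For $R^{\rm s}$, note that $R^{\rm s}=\sum_{t\le T+1}e_t(F)$ and apply Lemma 1.

For $R^{\rm v}$, let $V_t=G_tS_t+G'_t(\tilde C_T-C_t)$, so that $V_0=P^{\rm v}$. In $V_t-V_{t-1}$, the first product contributes $G'_{t-1}\eta_ts_t$ and the second contributes its negative. What remains is the $t$-th summand of $M^{\rm v}$ plus
$$e_t(G)S_t+e_t(G')(\tilde C_T-C_t)-G''_{t-1}\eta_t^2s_t .$$
Consequently,
$$R^{\rm v}=e_{T+1}(G)S_T+G'_T(C_T-\tilde C_T)+\sum_{t\le T}\Big(e_t(G)S_t+e_t(G')(\tilde C_T-C_t)-G''_{t-1}\eta_t^2s_t\Big).$$
The claim follows from Lemma 1, (14) and $\sum_t\eta_t^2|s_t|\le\delta$. ∎

### A.3. Variance

Set $\varrho=\sqrt{\nu+\epsilon^2\delta}$, $\Sigma=\sqrt{T+\chi}$ and $\Xi=\sqrt\gamma+\varrho\Sigma$. We have $\|\rho\|_4\lesssim\varrho$ and $\delta\le\varrho\Sigma$, and (11) gives $\|U\|_8\lesssim\Sigma$. By Hölder's inequality, $\|\xi\|_{8/3}\lesssim\Xi$.

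In (9), expand
$$[P_1,\dots,P_N]=[\bar P,\dots,\bar P]+\sum_k[P_1,\dots,P_{k-1},P_k-\bar P,\bar P,\dots,\bar P].$$
Then $g_{\rm HFLE}$ is a constant plus $\int g_u\,du$, where $g_u$ is a sum of two brackets for each $k$. Each of these brackets has an entry $X\in\{R,P-\bar P\}$ in position $k$, and entries $Q\in\{Y,P,\bar P\}$ elsewhere. Entries in different positions are independent.

*The bound $N^4$.* We have $0\le Q^{\rm s}\le1$ and $\|\sup_u|Q^{\rm v}|\|_2\lesssim\Sigma$. By Lemma 2 with Lebesgue measure, the integral of each bracket has $L^2$ norm $\lesssim\Xi+(N-1)\varrho\Sigma\le N\Xi$. There are $2N$ brackets, so $\operatorname{Var}g_{\rm HFLE}\lesssim N^4\Xi^2$.

*The bound $N^{-3}$.* We may assume $\beta<\infty$. By the previous bound, we may also assume $N\ge22$.

Cauchy–Schwarz and (11) give $\|J\|_8\lesssim e^{c(\delta+\beta)}$. Let $K=ce^{c(\delta+\beta)}$ with $c$ large enough, and let $\lambda=e^u$. Lemma 2 with a point mass, (12) and Hölder's inequality give
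$$\|X^{\rm s}\|_2\le K\lambda\varrho,\quad\|X^{\rm v}\|_2\le K\lambda^2\Xi,\quad\|1-Q^{\rm s}\|_2\le K\lambda,\quad\|Q^{\rm v}\|_2\le K\lambda^2\Sigma .$$
Each $Q^{\rm s}$ has the form $\mathbb E_Ze^{-\lambda W}$, where $W$ is a weight or a log-normal forecast of one and $\mathbb EW^{-1}\le K$. By Jensen's inequality,
$$\|Q^{\rm s}\|_2^2\le\mathbb EQ^{\rm s}\le\mathbb E\frac{W^{-1}}{W^{-1}+\lambda}\le\frac1{1+\lambda/K}.$$

Let $\mathbb E_j$ integrate out particle $j$ and its pilot. Applying $I-\mathbb E_j$ to a product of independent entries centers the $j$-th entry. Centering does not increase an $L^2$ norm, and a centered $Q^{\rm s}$ has norm at most $K\lambda$.

Classify the products in $g_u$ by the position $k$ of $X$ and the position $i$ of the vector factor. For fixed $j$, the table bounds the factors in positions $i,j,k$ after centering.

| Case | Number of products | Bound |
|---|---|---|
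| $i=j=k$ | $O(1)$ | $K\lambda^2\Xi$ |
| exactly two of $i,j,k$ equal | $O(N)$ | $K^2\lambda^3\Xi$ |
| $i,j,k$ distinct | $O(N^2)$ | $K^3\lambda^4\Xi$ |

At least $N-3$ further factors $Q^{\rm s}$ remain. With $b=(N-3)/2$, this gives
$$\|g_u-\mathbb E_jg_u\|_2\lesssim K^3\Xi\,(\lambda^2+N\lambda^3+N^2\lambda^4)(1+\lambda/K)^{-b}.$$
For $r=2,3,4$ and $N\ge22$,
$$\int_0^\infty\lambda^{r-1}(1+\lambda/K)^{-b}d\lambda=\frac{K^r(r-1)!}{(b-1)\cdots(b-r)}\lesssim(K/N)^r .$$
Minkowski's inequality yields $\|g_{\rm HFLE}-\mathbb E_jg_{\rm HFLE}\|_2\lesssim K^7\Xi/N^2$. The Efron–Stein inequality, $\operatorname{Var}g\le\sum_j\|g-\mathbb E_jg\|_2^2$, then gives $\operatorname{Var}g_{\rm HFLE}\lesssim K^{14}\Xi^2/N^3$.

For the last assertion of (b), use $\beta\le32$, $\chi\le T$ and $T\epsilon^2\delta=\delta^2$. ∎

## B. Proof of Theorem 2

Here $\log w^{(i)}$ is a constant plus $h\sum_tz_t^{(i)}$, where $h=\operatorname{artanh}\epsilon\in[\epsilon,2\epsilon]$. Let $\partial_i$ denote differentiation in $\log w^{(i)}$. For $j\ne i$,
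$$\partial_i\Psi_i=\bar w_i^2,\qquad\partial_i^2\partial_j\Psi_j=-2\bar w_j^2\bar w_i(1-3\bar w_i).$$
For a uniform sign $z$ and a variable $U$ uniform on $[-1,1]$, we have $\mathbb E[zf(hz)]=h\,\mathbb Ef'(hU)$. Replacing up to three signs by such uniform variables changes each normalized weight by a bounded factor. Hence, for all $\epsilon\le1/2$,
$$\mathbb E[\Psi_iz_t^{(i)}]\gtrsim\epsilon\,\mathbb E\bar w_i^2\ge\epsilon/N^2 .\tag{15}$$
For $t<t'$, the same argument and exchangeability give
$$\sum_{j\ne i}\big|\mathbb E[\Psi_jz_t^{(j)}z_t^{(i)}z_{t'}^{(i)}]\big|\lesssim\epsilon^3\sum_{j\ne i}\mathbb E[\bar w_j^2\bar w_i]\le\epsilon^3\,\mathbb E\bar w_i^2 .\tag{16}$$

The $t$-th coordinate of a baseline estimator is $g_t=\sum_j(\Psi_j-b_{j,t})z_t^{(j)}$. The baselines contribute nothing to $\mathbb E[g_tz_t^{(i)}z_{t'}^{(i)}]$. To see this, average over $z_{t'}^{(i)}$ when $j=i$, and over $z_t^{(j)}$ otherwise. By (15) and (16), this expectation is $\gtrsim\epsilon/N^2$ for small $\epsilon$.

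The functions $z_t^{(i)}z_{t'}^{(i)}$ are centered and orthonormal. Bessel's inequality in each coordinate gives
$$\operatorname{Var}g\gtrsim N\binom T2\frac{\epsilon^2}{N^4}\gtrsim\frac{T\delta}{N^3}.$$

In this model $\eta_t=\epsilon z_t$, so $\gamma=0$ and $\chi=\delta\le T$. By (11), $\nu\lesssim T\epsilon^4$. Theorem 1(b) gives the upper bound. ∎

## C. Proof of Theorem 3

**Lemma 3.** *Let $\xi_y$, $y\in\mathcal Y$, be independent, centered, finitely valued vectors with $|\xi_y|^2=d$. An algorithm makes a bounded number of adaptive queries. Each query selects one $\xi_y$ and receives a function of it. Let $\mathcal O$ be the transcript, including internal randomness, and let $I=\sum_y\mathbb E|\mathbb E[\xi_y\mid\mathcal O]|^2$. If the output satisfies $\mathbb E[g\mid\xi]=a|\mathcal Y|^{-1}\sum_y\xi_y$ with $a\neq0$, then*
$$\mathbb E\operatorname{Var}(g\mid\xi)\ge a^2d\Big(\frac dI-\frac1{|\mathcal Y|}\Big).$$

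*Proof.* Given any partial transcript, the $\xi_y$ remain independent, and a query changes the conditional law of only one of them. Their conditional means are therefore orthogonal martingales. It follows that $\mathbb E|\mathbb E[\sum_y\xi_y\mid\mathcal O]|^2=I$.

Unbiasedness gives $\mathbb E\langle g,\sum_y\xi_y\rangle=ad$. By Cauchy–Schwarz, $\mathbb E|g|^2\ge a^2d^2/I$. Now subtract $\mathbb E|\mathbb E[g\mid\xi]|^2=a^2d/|\mathcal Y|$. ∎

**The models.** Let $m=\lfloor T/4\rfloor$, $y=z_{1:m}$ and $\mathcal J=\{2m+1,\dots,3m\}$. The prior is uniform on $\{\pm1\}^T$, as is the proposal at $\phi=0$. Only the last observation is informative, and its likelihood is
$$2^{-m}\prod_{t\in\mathcal J}(1+\zeta_{y,t}z_t),\qquad|\zeta_{y,t}|\le\epsilon .$$
Then $\eta_t=\zeta_{y,t}z_t$ for $t\in\mathcal J$, and $\eta_t=0$ otherwise. Attaching a parameter $\phi_l$ to step $t$ means taking $q_\phi(z_t)\propto e^{\phi_lz_t}$.

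We draw the $\zeta_{y,t}$ at random in three ways and bound the average variance from below. Learning anything about $\zeta_{y,\cdot}$ requires at least $m$ expansions in the subtree of $y$. In expectation, the algorithm therefore learns about at most $nT/m\le7n$ prefixes $y$.

In each family below, this gives $I\le7nd$. For large $T$ we also have $|\mathcal Y|\ge2^{m-1}\ge28n$. Lemma 3 then yields
$$\mathbb E\operatorname{Var}(g\mid\xi)\ge a^2d/(14n).\tag{17}$$

**The term $\gamma_0$.** Take $\zeta_{y,t}=\zeta\sigma_y$, with independent uniform signs $\sigma_y$ and $\zeta=c\sqrt{\gamma_0}/T\le c\epsilon$. Attach one shared parameter to all steps in $\mathcal J$. Then $\chi=m^2\zeta^2$, $\gamma\le4\chi$ and $\nu\lesssim m\zeta^4\le c^4\delta^2/T$. For small $c$, every such instance belongs to $\mathcal C$.

Substitute $z'_t=\sigma_yz_t$ on $\mathcal J$. The new signs are uniform and independent of $y$, and the weights become those of Appendix B. By (15), the gradient is $a2^{-m}\sum_y\sigma_y$, where $a\gtrsim m\zeta/N$ does not depend on $\sigma$. Applying (17) with $d=1$ gives a variance $\gtrsim\gamma_0/(N^2n)$.

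**The term $T\nu_0$.** Let $\mathcal Y=\{y:y_1=1\}$. Draw independent uniform signs $\sigma_y$ on $\mathcal Y$, and set $\sigma_{-y}=-\sigma_y$. Take $\zeta_{y,t}=\zeta\mathbf 1\{\sigma_y=1\}$, and attach a separate parameter to each of the first $m$ steps.

Put $\omega=m\zeta^2$. Then $C_t=0$ and $0\le A_T\le2\omega$. Since $\sqrt{\nu_0}\le\delta$, every instance belongs to $\mathcal C$ whenever $\omega\le c\sqrt{\nu_0}$ with $c$ small.

A weight divided by $p(x)$ equals either $1$ or $W=\prod_{t\in\mathcal J}(1+\zeta z_t)$, each with probability $1/2$ whatever $\sigma$ is. Call the second case *tilted*. Let $V$ be a sum of $N-1$ independent such weights, independent of $W$. By (1), the gradient is
$$\frac a{|\mathcal Y|}\sum_{y\in\mathcal Y}\sigma_yy,\qquad a=\frac N2\,\mathbb E\big[H(W/V)-H(1/V)\big].$$
We bound $|a|$ from below in two ranges of $\omega$.

First let $\omega\le1$. Then $\mathbb EW=1$ and $\mathbb E(W-1)^2\ge\omega$. By (11) and (13), $\mathbb EW^{\pm8}\lesssim1$ and $\|W-1\|_4\lesssim\sqrt\omega$. By convexity, these two upper bounds also hold for $V/(N-1)$.

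The map $r\mapsto H(r/V)$ has second derivative $(V-1)/(V+1)^3$ at $r=1$. Its third derivative is bounded in absolute value by $4/V^3$, and so is the derivative of $(V-1)/(V+1)^3$ in $V$. Taylor expansion around $r=1$ and $V=N-1$ gives
$$\mathbb E\big[H(W/V)-H(1/V)\big]=\frac{N-2}{2N^3}\,\mathbb E(W-1)^2+O(\omega^{3/2}/N^2).$$
Since $N\ge3$, we obtain $a\gtrsim\omega/N$ for $\omega\le\omega_0$, where $\omega_0$ is absolute.

For large $\omega$, use $\mathbb E\log W\le-\omega/2$ and $\operatorname{Var}\log W\le4\omega$. Keeping only one summand of $V$ gives $\mathbb EH(W/V)\lesssim1+\sqrt\omega$. With probability $2^{1-N}$, all summands of $V$ are tilted. Since $H(r)\ge\max\{0,\log r-1\}$,
$$\mathbb EH(1/V)\ge2^{1-N}\big(\omega/2-2N\sqrt\omega-\log N-1\big).$$
Hence $|a|\ge2^{-N-2}\omega$ for $\omega\ge\omega_N$, where $\omega_N$ depends only on $N$.

Choose $\omega=c\sqrt{\nu_0}$ with $c\le\omega_0$, and replace it by $\omega_0$ if it lies in $(\omega_0,\omega_N)$. If $\delta\le1$, then $\omega\le\omega_0$ automatically. Applying (17) with $\xi_y=\sigma_yy$ and $d=m$ gives a variance of at least $c'T\nu_0/(N^2n)$, with $c'$ as stated. Together with the previous family, this proves (a).

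**Without future likelihoods.** Take $\zeta_{y,t}=c\epsilon\,\sigma_{y,t}$ with independent uniform signs, and attach a separate parameter to each step in $\mathcal J$. Then $\chi\le c^2\delta$, $\gamma\le4\chi$ and $\nu\lesssim c^4\delta^2/T$, so every instance belongs to $\mathcal C$ for small $c$.

Let $\xi_y=(\sigma_{y,t})_{t\in\mathcal J}$. The substitution $z'_t=\sigma_{y,t}z_t$ and (15) show that the gradient is $a2^{-m}\sum_y\xi_y$ with $a\gtrsim\epsilon/N$.

Only the final weight $w_T$ now depends on $\sigma$. For given $\sigma$ it is a function of $z_{1:3m}$, and it takes at most $m+1$ values. Observing it for a new prefix $z_{1:3m}$ costs at least $m$ new expansions. By the chain rule, the mutual information between $\sigma$ and $\mathcal O$ is at most $7n\log(m+1)$.

The signs are independent, so their individual mutual informations with $\mathcal O$ sum to at most this amount. By Pinsker's inequality, each of them is at least $\frac12\mathbb E\big[\mathbb E[\sigma_{y,t}\mid\mathcal O]^2\big]$. Thus $I\le14n\log(m+1)$. Lemma 3 with $d=m$ gives
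$$\mathbb E\operatorname{Var}(g\mid\xi)\ge\frac{a^2m^2}{28n\log(m+1)}\gtrsim\frac{T\delta}{N^2n\log T}.$$
This proves (b). ∎

## D. Proof of Theorem 4

(a) Let $p(x,z)$ be constant on $\{\pm1\}^2$, and let $q_\phi(z_1)\propto e^{\phi_1z_1}$. Given $z_1=-1$, let $z_2$ be uniform. Given $z_1=1$, let $q_\phi(z_2\mid z_1)\propto e^{\phi_2z_2}$. The optimal parameter is $\phi=0$.

Consider the bias $b(\phi)=\mathbb E[g_{\rm low}+g_{\mathcal S}]-\nabla_\phi\mathcal L_{\rm IWAE}$. At $t=2$, the numerator in (3) is $\sum_jw^{(j)}$ and the denominator does not depend on $z_2^{(i)}$. Hence $b_2\equiv0$. If the mean update were a gradient near $0$, then $b$ would be one too, and $b_1$ would not depend on $\phi_2$.

At $\phi_1=0$ we have $w_1\Gamma_1=p(x)$, so the terms of (3) with $t=1$ vanish. Therefore
$$b_1(0,\phi_2)=\frac N2\Big(\mathbb E\Big[\log\sum_jw^{(j)}\,\Big|\,z_1^{(1)}=-1\Big]-\mathbb E\Big[\log\sum_jw^{(j)}\,\Big|\,z_1^{(1)}=1\Big]\Big).$$
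Under the first condition, $w^{(1)}=p(x)$. Under the second, $w^{(1)}$ has mean $p(x)$ and is constant only if $\phi_2=0$. By the strict Jensen inequality, $b_1(0,\phi_2)>0=b_1(0,0)$ for $\phi_2\ne0$. This is a contradiction.

(b) Let $a_k=\mathbb E\log\big(kp(x)+\sum_{j>k}w^{(j)}\big)$, so that $a_N-a_0=\Delta$. By (4),
$$\log p(x)-\mathcal L_{\mathcal S}=\Delta+\sum_i(a_{|\mathcal S_i|}-a_0).$$
Put $\varphi(\lambda)=\mathbb Ee^{-\lambda w}$, which is at least $e^{-\lambda p(x)}$ by Jensen's inequality. Frullani's integral gives
$$a_k=\int_0^\infty\Big(e^{-\lambda}-e^{-k\lambda p(x)}\varphi(\lambda)^{N-k}\Big)\frac{d\lambda}\lambda .$$
The integrand is nondecreasing and concave in $k$. Hence $\frac kN\Delta\le a_k-a_0\le\Delta$, and summing over $i$ proves the claim. ∎

## E. Proof of Corollary 1

Consider a sum $\sum_tf_t(z_{t-1},z_t)$ with $|f_t|\le b$. By the contraction assumption, the increments of its Doob martingale have norm at most
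$$2b+2b\sum_{j\ge0}(1-\alpha)^j\le4b/\alpha .$$
Apply (11) to $C_T$, $A_T$ and $D$, using (5) and (13). This gives
$$\gamma\lesssim\frac\delta{\alpha^2},\qquad\nu\lesssim\frac{T(\epsilon^4+\tau^2)}{\alpha^2},\qquad\beta\lesssim1+\frac{T(\epsilon^4+\tau^2)}{\alpha^2}.$$
In both cases of the corollary, $\chi\le T$. Thus
$$\gamma+(\nu+\epsilon^2\delta)(T+\chi)\lesssim\frac{T\delta}{\alpha^2}\Big(\frac1T+\epsilon^2+\frac{\tau^2}{\epsilon^2}\Big).$$
If $\delta\le1$, then $\beta\lesssim\alpha^{-2}$, and we use the second term of the minimum in Theorem 1(b). Otherwise we use the first. ∎
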